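\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Mstar}{\mathcal{M}_\star}
\newcommand{\Mhat}{\widehat{\mathcal{M}}_{\nu_n}}

\title{\bf A Matrix-Free Proof of Sure Screening\\ in Ultra-High Dimensional Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Feng and Song (2011) proved that ranking covariates by their marginal spline fits retains all active variables of a sparse additive model with high probability. We give a short proof of their theorem. The screening statistic is the maximum of a quadratic criterion. Between two neighboring knots, this criterion depends on the data through a fixed number of sample averages. When these averages are near their means, the criterion lies between two population criteria whose maxima are explicit. The resulting proof of the exponential bound uses one scalar Chernoff estimate. It needs no Gram matrix, no property of B-splines and no error bound for the fitted function. The hypotheses are unchanged, and the exponents $n^{1-4\kappa}d_n^{-3}$ and $nd_n^{-3}$ of the original theorem become $n^{1-4\kappa}d_n$ and $nd_n^{-1}$, where $d_n$ is the dimension of the spline space.
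\end{abstract}

\section{Introduction}

When a regression has far more covariates than observations, it is common to discard most of them by a marginal criterion before fitting a joint model. \citet{FL08} proposed this for linear models. They called a rule sure screening if it keeps every active covariate with probability tending to one. For the additive model of \citet{S85}, \citet{FFS11} replaced marginal correlations by marginal spline regressions. Their main result, Theorem~1 of that paper, is an exponential bound for the resulting statistics, together with the sure screening property that follows from it.

Their proof writes each statistic as a quadratic form in the inverse of an empirical B-spline Gram matrix and splits its error into three terms. Bounding these terms takes two versions of Bernstein's inequality, the eigenvalue estimates of \citet{ZSW98}, and perturbation bounds for the smallest eigenvalue and for the inverse. \citet{FMD14} obtained a bound of the same form for varying coefficient models. For longitudinal varying coefficient models, \citet{CHLP14} reached the better exponent $n^{1-4\kappa}d_n$, when $d_nn^{-2\kappa}\to0$, by using the band structure of the Gram matrices. \citet{H19} treated a class of convex losses, starting from an exponential bound for the estimated spline coefficients. Closest in approach to the present paper is \citet[Section~5]{vdG14}. She deduced convergence of a misspecified least squares fit, and of its residual sum of squares, from uniform convergence of empirical norms and inner products. Her argument uses a matrix Bernstein inequality and a sub-Gaussian response.

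In this paper we estimate neither the matrix nor the fit. The screening statistic is the maximum over splines $f$ of the sample mean of $2Yf-f^2$. We show that, with high probability, this mean differs from its expectation by at most $\eta(1+Ef^2)$ for all $f$ at once. An error of this form only shifts the criterion by $\pm\eta$ and changes the coefficient of $Ef^2$ to $1\pm\eta$, so the maximum can still be computed exactly. The uniform estimate holds even for discontinuous piecewise polynomials. It can therefore be checked on one knot interval at a time, in fixed dimension.

The ingredients have precedents. Comparing empirical and theoretical norms of splines interval by interval is a device of \citet{S94} and \citet{H03}. Bounding the error of a least squares criterion by the errors of finitely many moments, times a squared $\ell_1$ norm of coefficients, is the argument of \citet{GR04}. Our tail estimate is the usual calculation behind Bernstein's inequality. The contribution is to combine these so that the matrix analysis and the estimation step are no longer needed. The short deductions of sure screening and of the model size from the exponential bound follow \citet{FFS11}.

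Section~2 describes the procedure and its variational form, and Section~3 states the results. Section~4 comments on the argument. All proofs are in Section~5.

\section{Nonparametric independence screening}

Let $(\bX_i,Y_i)$, $1\le i\le n$, be independent copies of $(\bX,Y)$, where
\[
Y=m(\bX)+\varepsilon,\qquad E(\varepsilon\mid\bX)=0,\qquad \bX=(X_1,\dots,X_{p_n})^T\in[a,b]^{p_n}.
\]
Write $\Pn$ for the sample mean, and put $\|f\|^2=Ef^2$ and $\|f\|_n^2=\Pn f^2$. When the index $j$ is fixed, $f$ stands for $f(X_j)$.

Let $\Sn$ be the space of splines of fixed degree $l\ge1$ whose knots cut $[a,b]$ into $N$ disjoint intervals, called cells. Its dimension is $d_n=N+l$. As usual the knots are quasi-uniform: for positive constants $h_1,h_2$, every cell $I$ has length
\begin{equation}\label{knots}
h_1/d_n\le |I|\le h_2/d_n .
\end{equation}
\citet{FFS11} leave the spacing implicit in the spline estimates that they quote. Remark~\ref{rem} shows that our results also hold if those estimates are assumed in place of (\ref{knots}).

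Let $f_{nj}$ and $\hat f_{nj}$ minimize $E\{Y-f(X_j)\}^2$ and $\Pn\{Y-f(X_j)\}^2$ over $f\in\Sn$. If the second minimizer is not unique, any choice gives the same fitted values. For a threshold $\nu_n$, the procedure keeps the set
\[
\Mhat=\{j\le p_n:\ \|\hat f_{nj}\|_n^2\ge\nu_n\}.
\]

The normal equations say that $EYf=Ef_{nj}f$ for $f\in\Sn$. So for $\lambda>0$,
\[
2EYf-\lambda\|f\|^2=\|f_{nj}\|^2/\lambda-\lambda\|f-f_{nj}/\lambda\|^2 .
\]
The same identity holds for the empirical measure. Hence
\begin{equation}\label{var}
\max_{f\in\Sn}\bigl\{2EYf-\lambda\|f\|^2\bigr\}=\frac{\|f_{nj}\|^2}{\lambda},
\qquad
\max_{f\in\Sn}\Pn(2Yf-f^2)=\|\hat f_{nj}\|_n^2 .
\end{equation}

\section{Sure Screening Properties}

\subsection{Preliminaries}

Suppose that $m(\bX)=\sum_jm_j(X_j)$ with $Em_j(X_j)=0$. The active set is $\Mstar=\{j:Em_j(X_j)^2>0\}$, and $s_n=|\Mstar|$. Put $f_j=E(Y\mid X_j)$. We use the conditions of \citet{FFS11}, with their labels. No constant depends on $n$ or $j$.
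\begin{itemize}
\item[A.] Each $f_j$ satisfies $|f_j^{(r)}(s)-f_j^{(r)}(t)|\le K|s-t|^\alpha$ on $[a,b]$, where $r\ge0$ is an integer, $0<\alpha\le1$ and $d=r+\alpha>1/2$. The spline degree is taken with $l\ge d$.
\item[B.] Each $X_j$ has a density that lies between $K_1>0$ and $K_2<\infty$ on $[a,b]$.
\item[C.] For some $c_1>0$ and $0<\kappa<d/(2d+1)$, every $j\in\Mstar$ has $\|f_j\|^2\ge c_1d_nn^{-2\kappa}$.
\end{itemize}

Let $\bPsi_j=(\Psi_1(X_j),\dots,\Psi_{d_n}(X_j))^T$ be the normalized B-spline basis, so that $|\Psi_k|\le1$. Two classical facts, also quoted by \citet{FFS11}, will be mentioned.
\begin{itemize}
\item[] \textbf{Fact 1} \citep{dB68,S85}. Under Conditions A and B, there is $C_1>0$ with $\|f_j-f_{nj}\|^2\le C_1d_n^{-2d}$.
\item[] \textbf{Fact 2} \citep{ZSW98}. Under Condition B, there are $D_1,D_2>0$ with $D_1|\bbeta|^2/d_n\le\|\bPsi_j^T\bbeta\|^2\le D_2|\bbeta|^2/d_n$ for all $\bbeta\in\mathbb{R}^{d_n}$, where $|\bbeta|$ is the Euclidean norm.
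\end{itemize}
Fact 1 defines the constant $C_1$ that appears in the hypotheses, and it is used only in the next lemma. Fact 2 is not used in the proof of Theorem~\ref{main}.

\begin{lemma}\label{signal}
Assume Conditions A--C, and let $\xi\in(0,1)$ satisfy $d_n^{-2d-1}\le c_1(1-\xi)n^{-2\kappa}/C_1$. Then $\|f_{nj}\|^2\ge c_1\xi d_nn^{-2\kappa}$ for all $j\in\Mstar$.
\end{lemma}

This is Lemma 1 of \citet{FFS11}. Its one-line proof is included in Section~5.

\subsection{Sure Screening}

The remaining conditions are these.
\begin{itemize}
\item[D.] $\|m\|_\infty<B_1$ for a constant $B_1$.
\item[E.] For each $B_2>0$ there is a constant $B_3$ with $E\{\exp(B_2|\varepsilon|)\mid\bX\}<B_3$.
\item[F.] $d_n^{-2d-1}\le c_1(1-\xi)n^{-2\kappa}/C_1$ for some $\xi\in(0,1)$.
\end{itemize}
Given positive constants $c_3$ and $c_4$, write
\[
\pi_n=2d_n(d_n+2)\bigl\{\exp(-c_3n^{1-4\kappa}d_n)+\exp(-c_4nd_n^{-1})\bigr\}.
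\]

\begin{theorem}\label{main}
Assume Conditions B, D and E.
\begin{itemize}
\item[(i)] For every $c_2>0$ there are $c_3,c_4>0$ such that, for all $n$,
\[
P\Bigl(\max_{j\le p_n}\bigl|\|\hat f_{nj}\|_n^2-\|f_{nj}\|^2\bigr|\ge c_2d_nn^{-2\kappa}\Bigr)\le p_n\pi_n .
\]
\item[(ii)] Assume also Conditions A, C and F, and let $\nu_n=c_5d_nn^{-2\kappa}$ with $c_5\le c_1\xi/2$. Then, with the constants $c_3,c_4$ that correspond to $c_2=c_1\xi/2$,
\[
P(\Mstar\subset\Mhat)\ge1-s_n\pi_n .
\]
\end{itemize}
\end{theorem}

Theorem 1 of \citet{FFS11} makes the same two assertions with $\pi_n$ replaced by
\begin{equation}\label{old}
d_n\bigl\{(8+2d_n)\exp(-c_3n^{1-4\kappa}d_n^{-3})+6d_n\exp(-c_4nd_n^{-3})\bigr\}.
\end{equation}
Since $d_n\ge1$, we have $2(d_n+2)\le\min(8+2d_n,6d_n)$, and each exponential in $\pi_n$ is at most its counterpart in (\ref{old}). Thus Theorem~\ref{main} contains their theorem for every $n$, including its prefactors.

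The bound in (i) tends to zero whenever
\[
\log(p_nd_n)=o\bigl(\min\{n^{1-4\kappa}d_n,\ n/d_n\}\bigr).
\]
In particular, the restriction $d_n=o(n^{1/3})$ that (\ref{old}) imposes is not needed.

\subsection{Controlling false selection rates}

The bound on the number of selected variables inherits the better probability. Let $\bPsi$ be the vector obtained by stacking $\bPsi_1,\dots,\bPsi_{p_n}$, and let $\bSigma=E\bPsi\bPsi^T$.

\begin{theorem}\label{size}
Assume Conditions B, D and E, and let $\nu_n=c_5d_nn^{-2\kappa}$ with $c_5>0$. There are $c_3,c_4>0$ such that
\[
P\Bigl(|\Mhat|\le\frac{2B_1^2}{c_5D_1}\,n^{2\kappa}\lambda_{\max}(\bSigma)\Bigr)\ge1-p_n\pi_n .
\]
\end{theorem}

This contains Theorem 2 of \citet{FFS11}. Its statement depends on the normalization of the basis, and its proof uses Fact 2 for that reason.

\section{Discussion}

The inverse of the empirical Gram matrix describes where the maximum in (\ref{var}) is attained. Screening uses only the value of that maximum, and an inequality between two criteria passes directly to their maxima. For this reason singular designs need no separate treatment, and no preliminary bound on $\hat f_{nj}$ is required.

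An inequality that holds for all piecewise polynomials also passes to every subspace. So the smoothness constraints at the knots, which couple the cells in the least squares problem, can be ignored. Theorem~\ref{main}(i) holds with the same proof for any linear space of piecewise polynomials of degree at most $l$ on the cells, with $d_n$ read as $N+l$. Natural splines, periodic splines and histograms are examples. Additivity of $m$ serves only to define $\Mstar$. We do not claim that the exponents are optimal.

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{signal}]
The function $f_{nj}$ is the orthogonal projection of $f_j$ onto $\Sn$. By Condition C and Fact 1,
\[
\|f_{nj}\|^2=\|f_j\|^2-\|f_j-f_{nj}\|^2\ge c_1d_nn^{-2\kappa}-C_1d_n^{-2d}\ge c_1\xi d_nn^{-2\kappa}.\qedhere
\]
\end{proof}

Theorem~\ref{main} rests on two lemmas. By Condition D, and Condition E with $B_2=1$, there is a constant $M\ge1$ such that $E(e^{1+|Y|}\mid\bX)\le M$.

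\begin{lemma}\label{tail}
Assume Conditions D and E. Let $Z=Z(\bX,Y)$ satisfy $|Z|\le W(1+|Y|)$, where $W=W(\bX)\in[0,1]$ and $EW^2\le w$. Then for $0<u\le1$,
\[
P\bigl(|(\Pn-E)Z|>uw\bigr)\le2\exp\{-nwu^2/(4M)\}.
\]
\end{lemma}

\begin{proof}
For $|s|\le1$, the exponential series gives $e^{sZ}\le1+sZ+s^2W^2e^{1+|Y|}$. Hence $Ee^{sZ}\le\exp(sEZ+s^2Mw)$. By Markov's inequality, each of the two tails has probability at most $\exp\{-nw(su-s^2M)\}$ for $0<s\le1$. Take $s=u/(2M)$.
\end{proof}

\begin{lemma}\label{unif}
Assume Conditions B, D and E. There is $c_6>0$ such that, for each $j$ and each $0<\eta\le1$, the statement
\begin{equation}\label{key}
|(\Pn-E)(2Yf-f^2)|\le\eta\,(1+\|f\|^2)\qquad\text{for all }f\in\Sn
\end{equation}
fails with probability at most $2d_n(d_n+2)\exp(-c_6n\eta^2/d_n)$.
\end{lemma}

\begin{proof}
For a cell $I$, let $1_I$ be the indicator of $\{X_j\in I\}$, let $w_I=E1_I$, and let $U_I=(X_j-\inf I)/|I|$. Then $w_I\ge K_1h_1/d_n$, and $0\le U_I\le1$ when $X_j\in I$. Consider, for all cells, the variables
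\[
Z=1_IU_I^k\quad(0\le k\le2l),\qquad Z=1_IYU_I^k\quad(0\le k\le l).
\]
Their number is $(3l+2)N\le d_n(d_n+2)$, because $4lN\le(N+l)^2$. Fix $0<u\le1$. By Lemma~\ref{tail} with $W=1_I$, they all satisfy $|(\Pn-E)Z|\le uw_I$ outside an event of probability at most
\[
2d_n(d_n+2)\exp\{-K_1h_1nu^2/(4Md_n)\}.
\]

On the cell $I$, write $f=\sum_{k=0}^l\theta_{Ik}U_I^k$ and put $\theta_I=\sum_k|\theta_{Ik}|$. All norms on the polynomials of degree at most $l$ are equivalent. So for some $L_0\ge1$ depending only on $l$,
\[
\theta_I^2\le L_0\int_0^1\Bigl(\sum_k\theta_{Ik}v^k\Bigr)^2dv=\frac{L_0}{|I|}\int_If(x)^2\,dx .
\]
By Condition B, this gives $\sum_Iw_I\theta_I^2\le L\|f\|^2$ with $L=L_0K_2/K_1\ge1$.

Now $1_I(2Yf-f^2)$ is a linear combination of the variables $Z$ of the cell $I$. The absolute values of its coefficients sum to at most $2\theta_I+\theta_I^2\le1+2\theta_I^2$. Outside the exceptional event, which does not depend on $f$, we therefore have
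\[
|(\Pn-E)(2Yf-f^2)|\le u\sum_Iw_I(1+2\theta_I^2)\le2Lu\,(1+\|f\|^2).
\]
Take $u=\eta/(2L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $j$, and write $\mu=\|f_{nj}\|^2$ and $\hat\mu=\|\hat f_{nj}\|_n^2$. Since $f_{nj}$ is an orthogonal projection of $m(\bX)$, we have $\mu\le B_1^2$. Given $t>0$, let $\eta=\min(t,1)/(2+2B_1^2)\le1/2$. Statement (\ref{key}) says that for all $f\in\Sn$,
\[
2EYf-(1+\eta)\|f\|^2-\eta\ \le\ \Pn(2Yf-f^2)\ \le\ 2EYf-(1-\eta)\|f\|^2+\eta .
\]
Maximize each of the three expressions over $f$. By (\ref{var}),
\[
\frac{\mu}{1+\eta}-\eta\ \le\ \hat\mu\ \le\ \frac{\mu}{1-\eta}+\eta ,
\]
and so $|\hat\mu-\mu|\le\eta(1+2\mu)<t$. With $c_4=c_6/(2+2B_1^2)^2$, Lemma~\ref{unif} now gives
\[
P(|\hat\mu-\mu|\ge t)\le2d_n(d_n+2)\exp\{-c_4n\min(t^2,1)/d_n\}.
\]
Taking $t=c_2d_nn^{-2\kappa}$ and $c_3=c_4c_2^2$, we obtain
\begin{equation}\label{single}
P\Bigl(\bigl|\|\hat f_{nj}\|_n^2-\|f_{nj}\|^2\bigr|\ge c_2d_nn^{-2\kappa}\Bigr)\le\pi_n .
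\end{equation}
Summing over $j\le p_n$ proves (i).

For (ii), suppose that some $j\in\Mstar$ is not selected. By Lemma~\ref{signal}, the event in (\ref{single}) then occurs for this $j$ with $c_2=c_1\xi/2$. Summing over $j\in\Mstar$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
Let $T=\sum_j\|f_{nj}\|^2$ and $F=\sum_jf_{nj}(X_j)=\bPsi^T\bbeta$, where $\bbeta$ stacks the B-spline coefficients of the $f_{nj}$. The normal equations give $T=EYF=E\{m(\bX)F\}$. By the Cauchy--Schwarz inequality and Fact 2,
\[
T^2\le B_1^2\,EF^2\le B_1^2\lambda_{\max}(\bSigma)|\bbeta|^2\le B_1^2\lambda_{\max}(\bSigma)\,d_nT/D_1 .
\]
Thus $T\le B_1^2d_n\lambda_{\max}(\bSigma)/D_1$. Apply Theorem~\ref{main}(i) with $c_2=c_5/2$. With probability at least $1-p_n\pi_n$, every selected $j$ has $\|f_{nj}\|^2\ge\nu_n/2$. In that case $|\Mhat|\le2T/\nu_n$, which gives the stated bound.
\end{proof}

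\begin{remark}\label{rem}
Suppose that (\ref{knots}) is dropped and Facts 1 and 2 are taken as the only information about the knots. Only the proof of Lemma~\ref{unif} changes. Recall that $\Psi_k\Psi_{k'}=0$ when $|k-k'|>l$. Apply Lemma~\ref{tail}, with $W=|\Psi_k|$ and $w=D_2/d_n$, to $Y\Psi_k$ and to $\Psi_k\Psi_{k'}$ for $k\le k'\le k+l$. There are at most $(l+2)d_n\le d_n(d_n+2)$ such variables. When none of their sample means deviates by more than $uw$, every $f=\bPsi_j^T\bbeta$ satisfies
\[
|(\Pn-E)(2Yf-f^2)|\le\frac{uD_2}{d_n}\Bigl\{2\sum_k|\beta_k|+(2l+1)|\bbeta|^2\Bigr\}
\le uD_2\Bigl\{1+\frac{2l+2}{D_1}\|f\|^2\Bigr\}.
\]
The last step uses $2|\beta_k|\le1+\beta_k^2$ and Fact 2. Taking $u$ to be a small constant multiple of $\eta$ gives Lemma~\ref{unif}, and both theorems follow as before.
\end{remark}

\end{document}
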